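# SVRG meets Recursion: Tune-Free Variance Reduction Below the $\sqrt{nL}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The best variance reduction (VR) methods for a sum of $n$ smooth convex functions need about $\sqrt{nL_{\max}/\epsilon}$ gradient evaluations, whether or not they are given the smoothness constant $L_{\max}$. We propose RecSVRG, a recursive variant of SVRG that needs no problem-dependent constant and no bounded domain. We prove that it reaches error $\epsilon$ with $\tilde O(n)+n^{o(1)}\sqrt{\mathcal L/\epsilon}$ gradient evaluations, where $\mathcal L$ compares the curvature of the components with that of their average. For convex components, $\mathcal L\le nL_{\max}$ always holds, and $\mathcal L$ can be smaller by a factor $n$. In particular, if $\nabla^2f_i\preceq\rho\nabla^2f+\delta I$, then $\mathcal L\le\rho L_{\max}+n\delta$. The resulting complexity is optimal up to $n^{o(1)}$ and logarithmic factors, simultaneously for all $\rho$ and $\delta$. The guarantee also covers non-convex components with a convex average.

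## 1 Introduction

VR methods such as SVRG (Johnson and Zhang, 2013) minimize an average $f$ of $n$ functions by correcting stochastic gradients with a full gradient computed at a snapshot. Their step-size is usually set from $L_{\max}$. Dubois-Taine et al. (2021) removed this requirement by running AdaGrad in the inner loop. On a domain of diameter $D$, and with a step-size of order $D$, their multi-stage AdaSVRG needs $O(n\log(L_{\max}D^2/\epsilon)+L_{\max}D^2/\epsilon)$ gradient evaluations.

Acceleration has since improved this result. Given $D$, AdaVRAE (Liu et al., 2022) and UniFastSvrg (Rodomanov et al., 2024) have complexity of order
$$n\log\log n+\sqrt{nL_{\max}D^2/\epsilon}. \tag{1}$$
This matches the best rate with known $L_{\max}$ (Song et al., 2020). The second term cannot be improved in the worst case (Woodworth and Srebro, 2016).

However, in the worst-case instances each direction is curved by only two components. In many finite sums, the directions of large curvature are shared by many components, and (1) gains nothing from this. We show that a method can exploit such sharing without being told that it is present.

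### 1.1 Background and Contributions

**A smaller complexity parameter.** In Section 2 we define a quantity $\mathcal L$ for every smooth finite sum with a convex average. In Sections 3 and 4 we prove that RecSVRG needs $\tilde O(n)+n^{o(1)}\sqrt{\mathcal LR^2/\epsilon}$ gradient evaluations, where $R$ is the initial distance to a solution (Theorem 1). Every component gradient is counted, including those spent on subproblems. The table lists the coefficient of $\sqrt{R^2/\epsilon}$, omitting factors $n^{o(1)}$.

| Convex components satisfying | Bound (1), with $D\approx R$ | RecSVRG | Lower bound |
|---|---|---|---|
| no further condition | $\sqrt{nL_{\max}}$ | $\sqrt{nL_{\max}}$ | $\sqrt{nL_{\max}}$ |
| $\nabla^2f_i\preceq\rho\nabla^2f$ | $\sqrt{nL_{\max}}$ | $\sqrt{\rho L_{\max}}$ | $\sqrt{\rho L_{\max}}$ |
| $\nabla^2f_i\preceq\nabla^2f+\delta I$ | $\sqrt{nL_{\max}}$ | $\sqrt{L_{\max}+n\delta}$ | $\sqrt{L_{\max}+n\delta}$ |

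Rates like the second row are known for least squares (Jain et al., 2018). They are also known, through leverage-score sampling, for linear models whose loss has curvature bounded above and below (Agarwal et al., 2020). We are not aware of such a result for general convex functions.

The third row is a one-sided form of Hessian similarity. Under mean-square similarity and $\mu$-strong convexity, Khaled and Jin (2023) and Lin et al. (2023) obtain $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$ *communications* with known constants. The gradient count of Lin et al. still contains a term $\sqrt{nL/\mu}$.

**A sampling bound without Euclidean variance.** Our main technical result, Lemma 1, bounds the error of a sampled gradient difference against the Bregman divergence of $f$. It does not depend on the dimension, and it places no restriction on how quickly the Hessian varies. The analysis of VR under relative smoothness by Dragomir et al. (2021) needs an additional regularity assumption of that kind.

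**Non-convex components and linear rates.** For $\omega$-weakly convex components satisfying the condition in the third row, $\mathcal L\le L_{\max}+n\delta+n^{3/2}\sqrt{\omega(\omega+\delta)}$. With $\delta=L_{\max}$ this recovers, up to $n^{o(1)}$, the dependence of Katyusha X (Allen-Zhu, 2018) without knowing its constants. Theorem 2 gives a linear rate under quadratic growth.

**Ideas taken from earlier work.** Nested snapshots with decreasing batch-sizes come from SNVRG (Zhou et al., 2018). We use the accelerated proximal point method (Güler, 1992) in the manner of Lin et al. (2015) and Frostig et al. (2015), and nest it as in recursive preconditioning (Spielman and Teng, 2014). The outer loop uses the relative-error test of Monteiro and Svaiter (2013). Its accepted and rejected steps are counted as in Cartis and Scheinberg (2018).

## 2 Problem setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$, with $n\ge2$, over a closed convex set $X\subseteq\mathbb R^d$ that may be unbounded. The Euclidean projection onto $X$ is $\Pi_X$. We assume throughout that:

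- each $\nabla f_i$ is $L_{\max}$-Lipschitz on $X$, and $\nabla f$ is $L$-Lipschitz on $X$, where $0<L\le L_{\max}$;
- $f$ is convex on $X$ and attains its minimum $f^*$ at some $w^*\in X$.

We write $R=\|w_0-w^*\|$, and $f_S$ for the average of the components in a list $S$.

Dubois-Taine et al. also state their theorem with only $f$ convex. However, the variance bound in their proof requires convex components: it fails for $f_{1,2}(x)=\pm x^2$. Our comparisons with AdaSVRG therefore concern convex components.

For a differentiable function $\varphi$ and $\lambda>0$, define
$$B_\varphi(u,x)=\varphi(u)-\varphi(x)-\langle\nabla\varphi(x),u-x\rangle,\qquad B^\lambda(u,x)=B_f(u,x)+\tfrac\lambda2\|u-x\|^2 .$$
Let $r_-=r_-(\lambda)\ge1$ and $r_+=r_+(\lambda)\ge0$ be the smallest numbers such that
$$-r_-B^\lambda\le B_{f_i}-B_f\le r_+B^\lambda\quad\text{on }X\times X,\text{ for every }i.$$
Our complexity parameter is
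$$\mathcal L=L+\sup_{\lambda>0}\lambda\min\{n,v(\lambda)\}^2,\qquad\text{where } v(\lambda)=r_-(r_-+r_+)-1 .$$
For twice differentiable convex components on $\mathbb R^d$, $v(\lambda)$ is the least $v$ such that $\nabla^2f_i+\lambda I\preceq(1+v)(\nabla^2f+\lambda I)$ everywhere. We prove the following bounds in Appendix B.

**Proposition 1 (Size of $\mathcal L$).** *The hypotheses below are required for all $i$ and all $u,x\in X$.*

*(a) If the $f_i$ are convex and $B_{f_i}(u,x)\le\rho B_f(u,x)+\frac\delta2\|u-x\|^2$, with $\rho\ge1$ and $\delta\ge0$, then*
$$\mathcal L\le\rho L_{\max}+n\delta .$$
*The choice $(\rho,\delta)=(n,0)$ is always admissible, so $\mathcal L\le nL_{\max}$.*

*(b) If $-\frac\omega2\|u-x\|^2\le B_{f_i}(u,x)\le B_f(u,x)+\frac\delta2\|u-x\|^2$, with $\omega,\delta\ge0$, then*
$$\mathcal L\le L+n\delta+n^{3/2}\sqrt{\omega(\omega+\delta)} .$$
*The choice $\omega=\delta=L_{\max}$ is always admissible.*

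For least squares, (a) holds with $\delta=0$ and $\rho$ equal to $n$ times the largest leverage score. For logistic regression, it holds with $\delta=0$ if each feature vector occurs in at least a $1/\rho$ fraction of the examples.

The usual variance bound for SVRG does not improve under these conditions. Take $f_{1,2}(x)=\frac12(x_2\pm\delta x_1)^2$ with $\delta$ small, so that (a) holds with $\rho=1$. With snapshot $0$, the variance of the SVRG gradient at $x=(1,0)$ is $\delta^2=2(f(x)-f^*)$. The factor in front of the suboptimality is thus of order $L_{\max}$ rather than $\delta$. However, the noise points along $x_2$, where the level sets are thin. The next section uses this fact.

## 3 Recursive SVRG

The parameters of the method depend only on $n$:
$$q=18+\Big\lceil\sqrt{\log_2n\cdot\log_2(8\log_2n)}\Big\rceil,\qquad Q=2^q,\qquad T=64qQ,$$
$$J=\max\big\{6,\lfloor\log_{2T}(n/Q^{53})\rfloor\big\},\qquad N=Q^{J-6},\qquad b_j=Q^{J-j+53}.$$

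Given $\lambda>0$, put $\lambda_j=Q^{2j}\lambda$ for $0\le j\le J$. A snapshot $w\in X$ and a vector $g$ define the *level-$j$ problem*
$$\min_{u\in X}\ F(u)=\langle g,u-w\rangle+B^{\lambda_j}(u,w). \tag{2}$$
Here $g=\nabla F(w)$. Algorithm 1 solves (2) approximately, moves the snapshot to the result using a mini-batch, and solves again. Each solve is an accelerated proximal point method whose subproblems belong to the next level.

> **Algorithm 1: Recursive inner loop**
>
> $\mathrm{Solve}_j(w,g)$:
> 1. If $j=J$, return $\Pi_X(w-g/\lambda_J)$.
> 2. Set $w'=\mathrm{Acc}_j(w,g)$.
> 3. Draw a list $S$ of $b_j$ independent uniform indices.
> 4. Set $g'=g+\nabla f_S(w')-\nabla f_S(w)+\lambda_j(w'-w)$.
> 5. Return $\mathrm{Acc}_j(w',g')$.
>
> $\mathrm{Acc}_j(w,g)$:
> 1. Set $x_0=y_0=w$.
> 2. For $t=0,\dots,T-1$:
>    - $x_{t+1}=\mathrm{Solve}_{j+1}\big(w,\ g+(\lambda_{j+1}-\lambda_j)(w-y_t)\big)$;
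>    - $y_{t+1}=x_{t+1}+\frac{Q-1}{Q+1}(x_{t+1}-x_t)$.
> 3. Return $x_T$.

Moving the snapshot changes $F$ only by a random affine function. Every subproblem is therefore convex, even if the components are not. The next lemma, proved in Appendix C, controls this change.

**Lemma 1 (Moving the snapshot).** *Let $\lambda>0$, $\eta\in(0,1]$, $V\ge1+v(\lambda)$ and $w,w'\in X$. Let $S$ consist of*
$$b\ge104\,V\eta^{-2}\ln\frac{8V(1+L/\lambda)}{\eta}$$
*independent uniform indices, and let $\xi=\nabla f_S(w')-\nabla f_S(w)-\nabla f(w')+\nabla f(w)$. For every function $U$ of $S$ with values in $X$,*
$$|\mathbb E\langle\xi,U\rangle|\le\eta\Big(\mathbb E\big[B^\lambda(U,w)+B^\lambda(U,w')\big]+B^\lambda(w',w)+B^\lambda(w,w')\Big).$$

The lemma is useful only when the divergences from both snapshots are small. A small function gap does not ensure this, so we track a stronger error measure. For a problem $F$ of the form (2) and $\tau\ge1$, let $\Delta_F=F-\min_XF$ and
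$$\Gamma_\tau(x;F)=\Delta_F(x)+\sup_{u\in X}\big[B_f(u,x)-\tau\Delta_F(u)\big].$$
We prove the following in Appendix D.

**Lemma 2 (Single inner loop).** *The parameters satisfy $J=O(\sqrt{\log n})$ and $n/N\le\exp(O(\sqrt{\log n\log\log n}))$. A call $x=\mathrm{Solve}_0(w,g)$ uses $O(n)$ gradient evaluations. If $N^2\lambda\ge\mathcal L$, then*
$$\mathbb E\,\Gamma_Q(x;F)\le Q^{-23}\,\Gamma_Q(w;F).$$

The definition of $\mathcal L$ reflects the cost of the recursion. Up to factors $n^{o(1)}$, level $j$ is visited $\sqrt{\lambda_j/\lambda}$ times and needs $1+v(\lambda_j)$ samples per visit.

## 4 Adaptive choice of the regularization

Lemma 2 depends on the problem only through the condition $N^2\lambda\ge\mathcal L$. Algorithm 2 does not test this condition. It checks the point it has computed and adjusts $\lambda$ according to the outcome.

> **Algorithm 2: RecSVRG**
>
> **Input:** $w_0\in X$ and an arbitrary guess $\mathcal L_0>0$. Set $z=w_0$, $A=0$ and $\lambda=\mathcal L_0/N^2$.
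>
> For $k=0,1,2,\dots$:
> 1. Let $a>0$ solve $\lambda a^2=A+a$, and set $y=(Aw_k+az)/(A+a)$.
> 2. Define $F=f+\frac\lambda2\|\cdot-y\|^2$, $M=2N^2\lambda$ and $P(u)=\Pi_X(u-\nabla F(u)/M)$.
> 3. Set $u=P(y)$. Repeat $J$ times: $u\leftarrow\mathrm{Solve}_0(u,\nabla F(u))$.
> 4. Set $x=P(u)$ and $\zeta=\nabla F(x)-\nabla F(u)+M(u-x)$.
> 5. If $\|\zeta\|\le\lambda\|x-y\|$, **accept**: set $w_{k+1}=x$, $z\leftarrow\Pi_X\big(z-a(\zeta+\lambda(y-x))\big)$, $A\leftarrow A+a$, and then $\lambda\leftarrow\lambda/2$.
> 6. Otherwise, **reject**: set $w_{k+1}=w_k$ and $\lambda\leftarrow2\lambda$.

Below, $n^{o(1)}$ stands for $\exp(O(\sqrt{\log n\log\log n}))$, and all hidden constants are absolute.

**Theorem 1 (RecSVRG).** *Each outer loop of Algorithm 2 uses $O(n\sqrt{\log n})$ gradient evaluations, and $f(w_K)\le f(w_0)$ for every $K$. If $K\ge4(1+|\log_2(\mathcal L_0/\mathcal L)|)$, then with probability at least $1-e^{-K/32}$,*
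$$f(w_K)-f^*\le\frac{256\,\mathcal LR^2}{N^2K^2}.$$
*Hence error $\epsilon$ is reached with probability at least $1-\pi$ after*
$$O\big(\Upsilon n\sqrt{\log n}\big)+n^{o(1)}\sqrt{\frac{\mathcal LR^2}{\epsilon}}$$
*gradient evaluations, where $\Upsilon=1+|\log(\mathcal L_0/\mathcal L)|+\log(1/\pi)$.*

The proof is in Appendix E. The algorithm uses neither $\epsilon$ nor any function value. Since $f(w_K)\le f(w_0)$, choosing $\pi\le\epsilon/(f(w_0)-f^*)$ gives expected error at most $2\epsilon$.

As an example, take $\rho=1$, $\delta=L_{\max}/n$, $D\approx R$ and $\epsilon=L_{\max}R^2/n^2$. The bound for AdaSVRG is of order $n^2$, and (1) is of order $n^{3/2}$. A term $n^{3/4}\sqrt{\delta R^2/\epsilon}$ would be $n^{5/4}$. Theorem 1 gives $n^{1+o(1)}$.

Restarting gives a linear rate, as we show in Appendix F. This variant needs a growth constant $\mu$, for example the weight of an $\ell_2$ regularizer.

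**Theorem 2 (RecSVRG with restarts).** *Suppose that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\arg\min_Xf)^2$ on $X$. Whenever an outer loop ends with $A\ge2/\mu$, reset $A\leftarrow0$ and $z\leftarrow w_{k+1}$. For $\epsilon\le(f(w_0)-f^*)/2$, error $\epsilon$ is reached with probability at least $1-\pi$ after*
$$O\big(\Upsilon n\sqrt{\log n}\big)+\Big(O\big(n\sqrt{\log n}\big)+n^{o(1)}\sqrt{\mathcal L/\mu}\Big)\log\frac{f(w_0)-f^*}{\epsilon}$$
*gradient evaluations.*

## 5 Optimality

The following lower bound is a direct consequence of Woodworth and Srebro (2016). We give the reduction in Appendix G.

**Proposition 2.** *Let $1\le\rho\le n$, $0<\delta\le L_{\max}$ and $R,\epsilon>0$. For every randomized algorithm that queries component values and gradients, there is an instance on a ball of radius $R$ around $w_0$ that satisfies the hypothesis of Proposition 1(a), and on which expected error below $\epsilon$ requires*
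$$\Omega\Big(n+\sqrt{(\rho L_{\max}+n\delta)R^2/\epsilon}\Big)$$
*queries. The bound $\Omega(\sqrt{\rho L_{\max}R^2/\epsilon})$ also holds for $\delta=0$.*

Thus a single algorithm is optimal on all of these classes, up to $n^{o(1)}$ and logarithmic factors.

## 6 Discussion

RecSVRG replaces the product $nL_{\max}$ in the complexity of adaptive VR by $\mathcal L$. This saves up to a factor $n^{1/2-o(1)}$ over (1), and it requires no knowledge of the problem.

The result has two limitations. First, when $\mathcal L$ is close to $nL_{\max}$ or the additive term dominates, our bound exceeds (1) by a factor of at most $\Upsilon n^{o(1)}$. For convex components and known $D$, this loss can be avoided by running UniFastSvrg alongside RecSVRG and keeping the better output, at the cost of two evaluations of $f$. Second, the constants are far too large for practical use. Our claim concerns oracle complexity, and we report no experiments. We do not know whether the $n^{o(1)}$ factor can be made polylogarithmic for general $\mathcal L$.

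---

# Supplementary material

## Organization of the Appendix

Appendix A collects basic facts. Appendices B–G prove the results in the order in which they were stated. Appendix H contains the helper lemma used for Lemma 1.

## A Definitions and basic facts

All random variables below take finitely many values, so all expectations exist. We use the three-point identity
$$B_\varphi(u,x)=B_\varphi(u,p)+B_\varphi(p,x)+\langle\nabla\varphi(p)-\nabla\varphi(x),u-p\rangle. \tag{3}$$

A level-$j$ problem $F$ equals $f+\frac{\lambda_j}2\|\cdot\|^2$ plus an affine function. Up to an additive constant, it is the problem defined by $(x,\nabla F(x))$ for any $x\in X$. Additive constants affect neither $\Delta_F$ nor $\Gamma_\tau$.

Let $p$ minimize $F$ over $X$. First-order optimality gives
$$\Delta_F(u)\ge B_f(u,p)+\tfrac{\lambda_j}2\|u-p\|^2\qquad(u\in X). \tag{4}$$
The measure $\Gamma_\tau$ is non-increasing in $\tau$, and for $\tau\ge1$,
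$$0\le\Gamma_\tau(x;F)-\Delta_F(x)\le\Big(\frac L2+\frac{L^2}{2\lambda_j}\Big)\|x-p\|^2. \tag{5}$$
The lower bound follows by taking $u=p$ in the supremum. The upper bound follows from (3), (4) and Young's inequality.

Finally, $q\ge18$, $q^2\ge3\log_2n$ and $J\le\max\{6,(\log_2n)/q\}$. Together with the definition of $N$, these give
$$3J\le q,\qquad 6^J\le Q,\qquad Q\ge2^{18},\qquad 1\le N<n. \tag{6}$$

## B Proof of Proposition 1

(a) Convexity gives $B_{f_i}-B_f\ge-B^\lambda$, so $r_-=1$ and $v=r_+$. Smoothness gives $v\le L_{\max}/\lambda$, and the hypothesis gives $v\le\max\{\rho-1,\delta/\lambda\}$.

If $v\le\rho-1$, then $\lambda v^2\le(\rho-1)L_{\max}$. Otherwise, $\lambda\min\{n,v\}^2\le\lambda nv\le n\delta$. Adding $L\le L_{\max}$ proves the bound. The choice $(n,0)$ is admissible because the $B_{f_i}$ are non-negative and sum to $nB_f$.

(b) Here $r_+\le\delta/\lambda$ and $r_-\le\max\{1,\omega/\lambda\}$. For $\lambda\ge\omega$ we have $v\le\delta/\lambda$, so $\lambda\min\{n,v\}^2\le n\delta$. For $\lambda<\omega$ we have $v\le\omega(\omega+\delta)/\lambda^2$, and we use $\min\{n,v\}^2\le n^{3/2}v^{1/2}$. ∎

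## C Proof of Lemma 1

**Reduction to convex components.** Put $h=f+\frac\lambda2\|\cdot\|^2$, so that $B_h=B^\lambda$. Define
$$\varphi_i=h+\frac{f_i-f}{r_-},\qquad\varrho=1+\frac{r_+}{r_-},\qquad\kappa=1+\frac L\lambda .$$
The $\varphi_i$ average to $h$ and satisfy $0\le B_{\varphi_i}\le\varrho B_h$ on $X\times X$. Also, $r_-^2\varrho=1+v(\lambda)\le V$.

**A martingale decomposition.** Write $S=(i_1,\dots,i_b)$ and define
$$Y=\tfrac13(U+w+w'),\qquad Y_l=\mathbb E[Y\mid i_1,\dots,i_l]\in X.$$
The vector $\xi$ is $r_-$ times the average of the vectors
$$\xi_l=\nabla\varphi_{i_l}(w')-\nabla\varphi_{i_l}(w)-\nabla h(w')+\nabla h(w).$$
Each $\xi_l$ has mean zero and depends only on $i_l$. Hence $\mathbb E\langle\xi_l,U\rangle=3\,\mathbb E\langle\xi_l,Y_l-Y_{l-1}\rangle$. Since $Y_l-Y_{l-1}$ also has mean zero,
$$\mathbb E\langle\xi,U\rangle=\frac{3r_-}{b}\sum_{l=1}^b\mathbb E\big\langle\nabla\varphi_{i_l}(w')-\nabla\varphi_{i_l}(w),\,Y_l-Y_{l-1}\big\rangle.$$
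Adding and subtracting $\nabla\varphi_{i_l}(Y_{l-1})$ gives $|\mathbb E\langle\xi,U\rangle|\le3r_-(I_w+I_{w'})$, where
$$I_o=\frac1b\sum_{l=1}^b\mathbb E\big|\langle\nabla\varphi_{i_l}(Y_{l-1})-\nabla\varphi_{i_l}(o),\,Y_l-Y_{l-1}\rangle\big|.$$

**Bounding $I_o$.** Fix $o\in\{w,w'\}$ and let $o'$ be the other snapshot. Define
$$\phi=B_h(\cdot,o),\qquad W_o=\mathbb E\phi(U)+\phi(o').$$
The function $\phi$ is convex and non-negative on $X$, with $\phi(o)=0$ and $B_\phi=B_h$. By Jensen's inequality, $\mathbb E\phi(Y_l)\le\mathbb E\phi(Y)\le W_o/3$.

We apply Lemma 3 (Appendix H) with $\varphi=\varphi_{i_l}$, $x=Y_{l-1}$ and $y=Y_l$, using its notation $x^s=o+s(x-o)$. Its three terms are bounded as follows.

*First term.* Since $i_l$ is independent of $Y_{l-1}$, averaging over $i_l$ replaces $\varphi_{i_l}$ by $h$. The point $o+\frac32(Y_{l-1}-o)$ is the midpoint of $o'$ and $\mathbb E[U\mid i_1,\dots,i_{l-1}]$, so it lies in $X$. Convexity and non-negativity of $\phi$ give
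$$\mathbb E\langle\nabla\phi(Y_{l-1}),Y_{l-1}-o\rangle\le2\,\mathbb E\phi\big(o+\tfrac32(Y_{l-1}-o)\big)\le W_o .$$

*Second term.* For fixed $s\in(0,1]$, the points $Y_l^s$ form a martingale. The linear parts of the divergences vanish in expectation, and the rest telescopes:
$$\sum_{l=1}^b\mathbb EB_{\varphi_{i_l}}(Y^s_l,Y^s_{l-1})\le\varrho\sum_{l=1}^b\mathbb EB_\phi(Y^s_l,Y^s_{l-1})=\varrho\big(\mathbb E\phi(Y^s)-\phi(Y_0^s)\big)\le\frac{\varrho sW_o}3 .$$
The last step uses $\phi(Y^s)\le s\phi(Y)$.

*Third term.* For $y\in X$,
$$B_{\varphi_i}(y^s,o)\le\varrho\,\tfrac{L+\lambda}2s^2\|y-o\|^2\le\varrho\kappa s^2\phi(y).$$

Combining the three bounds and using $r_-\varrho\le V/r_-\le V$, we obtain
$$3r_-I_o\le\Big(3r_-\theta+\frac{2(m+1)V}{r_-b}+2V\kappa s_m\Big)W_o. \tag{7}$$

**Choice of $\theta$ and $m$.** Let $\ell=\ln(8V\kappa/\eta)>2$, $\theta=\eta/(6r_-)$ and $m=\lceil2\ell/\theta\rceil$. Then $s_m\le e^{-m\theta/2}\le\eta/(8V\kappa)$ and $m+1\le13r_-\ell/\eta$.

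The three coefficients in (7) are therefore at most $\eta/2$, $\eta/4$ and $\eta/4$. This gives $|\mathbb E\langle\xi,U\rangle|\le\eta(W_w+W_{w'})$, which is the claim. ∎

## D Proof of Lemma 2

### D.1 Cost

There are $(2T)^j$ calls of $\mathrm{Solve}_j$. Apart from its recursive calls, each uses $2b_j$ gradient evaluations if $j<J$, and none if $j=J$. The total is
$$2Q^{J+53}\sum_{j<J}(128q)^j\le Q^{53}(2T)^J\le\max\{n,\ Q^{53}(2T)^6\}.$$
This is $O(n)$ because $q=o(\log n)$.

The definition of $J$ also gives $n<Q^{53}(2T)^{J+1}=NQ^{60}(128q)^{J+1}$. The bounds on $J$ and $n/N$ now follow from $J\le6+(\log_2n)/q$ and the choice of $q$.

### D.2 Induction statement and base case

Assume $N^2\lambda\ge\mathcal L$, and put $\alpha=Q^{-23}$. We prove by downward induction on $j$ that, for every level-$j$ problem $F$ with data $(w,g)$,
$$\mathbb E\,\Gamma_{6^{J-j}}\big(\mathrm{Solve}_j(w,g);F\big)\le\alpha\,\Gamma_Q(w;F). \tag{8}$$
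The lemma is the case $j=0$, since $6^J\le Q$. Throughout, $p$ is the minimizer of $F$ and $\Gamma=\Gamma_Q(w;F)$. By (4) and (5), $\lambda_j\|w-p\|^2\le2\Gamma$.

Let $j=J$ and $r=L/\lambda_J$. Then $r\le N^2Q^{-2J}=Q^{-12}$. The output $x$ minimizes $\langle g,u\rangle+\frac{\lambda_J}2\|u-w\|^2$ over $X$. Adding the optimality conditions of $x$ and $p$ gives
$$\lambda_J\|x-p\|^2\le\langle\nabla f(p)-\nabla f(w),x-p\rangle,$$
so $\|x-p\|\le r\|w-p\|$. By convexity and the optimality of $x$,
$$\Delta_F(x)\le\langle\nabla F(x),x-p\rangle\le\langle\nabla f(x)-\nabla f(w),x-p\rangle\le2r^2\lambda_J\|w-p\|^2 .$$
Moreover, for $u\in X$,
$$B_f(u,x)\le L\|u-p\|^2+L\|x-p\|^2\le\Delta_F(u)+r^3\lambda_J\|w-p\|^2 .$$
Thus $\Gamma_1(x;F)\le6r^2\Gamma\le\alpha\Gamma$.

### D.3 One accelerated run

Let $j<J$, assume (8) at level $j+1$, and put $\tau=6^{J-j-1}$. We show that
$$\mathbb E\,\Gamma_{3\tau}\big(\mathrm{Acc}_j(w,g);F\big)\le Q^{11}\alpha\,\Gamma. \tag{9}$$

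Let $\Lambda=(Q^2-1)\lambda_j$. The call in iteration $t$ receives the level-$(j+1)$ problem $F_t=F+\frac\Lambda2\|\cdot-y_t\|^2$. Denote its minimizer by $p_t$, and define
$$\mathcal E_t=\Gamma_\tau(x_{t+1};F_t),\qquad z_t=x_t+(Q+1)(y_t-x_t),\qquad\Phi_t=\Delta_F(x_t)+\tfrac{\lambda_j}2\|z_t-p\|^2 .$$
Then $z_{t+1}=x_t+Q(x_{t+1}-x_t)$ and $\Phi_0\le2\Gamma$. Since $y_t=(Qx_t+z_t)/(Q+1)$, we also have $\lambda_j\|y_t-p\|^2\le2\Phi_t$.

**Error of a subproblem.** From $F(p)\le F_t(p_t)\le F_t(p)$ we get, for $u\in X$,
$$\Delta_F(u)-\tfrac\Lambda2\|p-y_t\|^2\le\Delta_{F_t}(u)\le\Delta_F(u)+\tfrac\Lambda2\|u-y_t\|^2. \tag{10}$$
Consequently,
$$\Gamma_Q(w;F_t)\le\Gamma+\tfrac\Lambda2\|w-y_t\|^2+\tfrac{Q\Lambda}2\|p-y_t\|^2\le Q^3(\Gamma+2\Phi_t).$$
The induction hypothesis, applied conditionally on the past, gives
$$\mathbb E\,\mathcal E_t\le\alpha Q^3(\Gamma+2\,\mathbb E\Phi_t). \tag{11}$$

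**Decrease of the potential.** Let $\bar u=(1-\frac1Q)x_t+\frac1Qp$ and $\hat z=x_t+Q(p_t-x_t)$. Then
$$Q(p_t-\bar u)=\hat z-p,\qquad Q(y_t-\bar u)=\frac{(x_t-p)+Q(z_t-p)}{Q+1}.$$
We use in turn (4) for $F_t$, the strong convexity of $F$, and the convexity of the squared norm:
$$\begin{aligned}
F_t(p_t)+\tfrac{\lambda_j}2\|\hat z-p\|^2&\le F(\bar u)+\tfrac\Lambda2\|y_t-\bar u\|^2,\\
\Delta_F(\bar u)&\le\big(1-\tfrac1Q\big)\Big(\Delta_F(x_t)-\tfrac{\lambda_j}{2Q}\|x_t-p\|^2\Big),\\
\tfrac\Lambda2\|y_t-\bar u\|^2&\le\big(1-\tfrac1Q\big)\Big(\tfrac{\lambda_j}{2Q}\|x_t-p\|^2+\tfrac{\lambda_j}2\|z_t-p\|^2\Big).
\end{aligned}$$
Adding these inequalities gives
$$F_t(p_t)-F(p)+\tfrac{\lambda_j}2\|\hat z-p\|^2\le\big(1-\tfrac1Q\big)\Phi_t .$$

The computed point satisfies $F(x_{t+1})\le F_t(p_t)+\mathcal E_t$ and
$$\tfrac{\lambda_j}2\|z_{t+1}-\hat z\|^2=\tfrac{\lambda_{j+1}}2\|x_{t+1}-p_t\|^2\le\mathcal E_t .$$
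Young's inequality with weights $1+\frac1{2Q}$ and $1+2Q$, together with $F_t(p_t)\ge F(p)$, yields
$$\Phi_{t+1}\le\big(1-\tfrac1{2Q}\big)\Phi_t+3Q\,\mathcal E_t .$$
By (11), $\mathbb E\Phi_{t+1}\le(1-\frac1{4Q})\mathbb E\Phi_t+3Q^4\alpha\Gamma$. Hence $\mathbb E\Phi_t\le(2e^{-t/(4Q)}+12Q^5\alpha)\Gamma$. Since $T-1\ge92Q\ln Q$, we conclude that
$$\mathbb E\Phi_{T-1},\ \mathbb E\Phi_T\le13Q^5\alpha\Gamma,\qquad\mathbb E\,\mathcal E_{T-1}\le2Q^3\alpha\Gamma. \tag{12}$$

**The divergence from the output.** Let $t=T-1$. The function $\psi(u)=B_f(u,x_T)-B_f(u,p)$ is affine, and $\psi(p)\ge0$. By the definition of $\mathcal E_t$ and (10), for $u\in X$,
$$\psi(u)\le B_f(u,x_T)\le\tau\Delta_F(u)+\tau Q^2\lambda_j\|u-p\|^2+2\tau Q^2\Phi_t+\mathcal E_t .$$
Apply this at $u'=p+s(u-p)$ with $s=1/(2Q^2)$. We have $\psi(u')\ge s\psi(u)$ and $\Delta_F(u')\le s\Delta_F(u)$. Dividing by $s$ and using (4) gives
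$$\psi(u)\le2\tau\Delta_F(u)+4\tau Q^4\Phi_t+2Q^2\mathcal E_t .$$
Since $B_f(u,p)\le\Delta_F(u)$ and $1\le\tau\le Q$, it follows that
$$\Gamma_{3\tau}(x_T;F)\le\Phi_T+4Q^5\Phi_{T-1}+2Q^2\mathcal E_{T-1}.$$
By (12), the expectation is at most $(52Q^{10}+17Q^5)\alpha\Gamma$. This proves (9).

### D.4 Moving the snapshot and running again

Put $\sigma=3\tau$, so that $2\sigma=6^{J-j}\le Q$. By (9), the output $w'$ of the first run satisfies
$$\mathbb E\,\Gamma_Q(w';F)\le\mathbb E\,\Gamma_\sigma(w';F)\le Q^{11}\alpha\Gamma\le\Gamma. \tag{13}$$
We have $g'=\nabla F(w')+\xi$, with $\xi$ as in Lemma 1. The second run therefore receives the problem $F'=F+\langle\xi,\cdot\rangle$.

**Size of the perturbation.** We apply Lemma 1 conditionally on $w'$, with parameter $\lambda_j$, $\eta=Q^{-26}$ and $V=Q^{J-j}$. Its hypotheses hold for the following reasons.

- We have $\min\{n,v(\lambda_j)\}\le\sqrt{\mathcal L/\lambda_j}\le NQ^{-j}<n$. Hence $1+v(\lambda_j)\le1+Q^{J-j-6}\le V$.
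- We have $1+L/\lambda_j\le2N^2$, so the logarithm in Lemma 1 is at most $(3J+15)\ln Q$. By (6), $104(3J+15)\ln Q\le104(q+15)q\le Q$. Hence $b_j=V\eta^{-2}Q$ is large enough.

Let $Z_\pm\ge0$ be the maximum over $X$ of $\pm\langle\xi,u-p\rangle-\frac12\Delta_F(u)$. By strong concavity it is attained at some point $U_\pm$. For $o\in\{w,w'\}$ and $u\in X$, the definition of $\Gamma_Q$ and (4) give
$$B^{\lambda_j}(u,o)\le2Q\,\Delta_F(u)+2\,\Gamma_Q(o;F).$$
Since $\xi$ has conditional mean zero, Lemma 1 implies
$$\big|\mathbb E[\langle\xi,U_\pm-p\rangle\mid w']\big|\le4Q\eta\Big(\mathbb E[\Delta_F(U_\pm)\mid w']+\Gamma+\Gamma_Q(w';F)\Big).$$
As $4Q\eta\le\frac12$, the first term is absorbed by $-\frac12\Delta_F(U_\pm)$ in the definition of $Z_\pm$. With $Z=Z_++Z_-$, inequality (13) then gives
$$\mathbb EZ\le16Q\eta\,\Gamma. \tag{14}$$

**Comparing the two problems.** For $u\in X$,
$$\tfrac12\Delta_F(u)-Z\le F'(u)-F'(p)\le\tfrac32\Delta_F(u)+Z.$$
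In particular, $0\le F'(p)-\min_XF'\le Z$. It follows that $\Delta_{F'}\le2\Delta_F+2Z$ and $\Delta_F\le2\Delta_{F'}+2Z$. Therefore, for every $x\in X$,
$$\Gamma_{2\sigma}(x;F')\le2\Gamma_\sigma(x;F)+2QZ,\qquad\Gamma_{2\sigma}(x;F)\le2\Gamma_\sigma(x;F')+2QZ. \tag{15}$$

Let $x$ be the output of the second run. We apply the second inequality in (15), then (9) conditionally on $F'$ and $w'$, and then the first inequality in (15) at $w'$. With (13) and (14), this gives
$$\begin{aligned}
\mathbb E\,\Gamma_{2\sigma}(x;F)&\le2Q^{11}\alpha\,\mathbb E\,\Gamma_Q(w';F')+2Q\,\mathbb EZ\\
&\le4Q^{22}\alpha^2\Gamma+3Q\,\mathbb EZ\\
&\le\frac{4+48}{Q}\,\alpha\Gamma\le\alpha\Gamma .
\end{aligned}$$
This is (8) at level $j$. ∎

## E Proof of Theorem 1

An outer loop computes $J+3$ full gradients and calls $\mathrm{Solve}_0$ exactly $J$ times. By Lemma 2 it costs $O(n\sqrt{\log n})$ gradient evaluations. Put $\lambda_*=\mathcal L/N^2$.

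**Every accepted loop makes progress.** The vector $M(u-x)-\nabla F(u)$ lies in the normal cone of $X$ at $x$. Hence $s=\zeta+\lambda(y-x)$ equals $\nabla f(x)$ plus a normal vector, and
$$f(x)-f(c)\le\langle s,x-c\rangle\qquad\text{for all }c\in X.$$
The acceptance test is equivalent to $\|s\|^2\le2\lambda\langle s,y-x\rangle$.

Let $A_+=A+a=\lambda a^2$ and $z_+=\Pi_X(z-as)$. In an accepted loop, for all $c\in X$,
$$\begin{aligned}
A_+f(x)-Af(w_k)-af(c)&\le A_+\langle s,x-y\rangle+a\langle s,z-c\rangle\\
&\le-\tfrac{a^2}2\|s\|^2+a\langle s,z-c\rangle\\
&\le\tfrac12\|z-c\|^2-\tfrac12\|z_+-c\|^2 .
\end{aligned}$$
Rejected loops change only $\lambda$. Summing over the accepted loops, we have at all times
$$A\,\big(f(w_k)-f(c)\big)\le\tfrac12\|w_0-c\|^2. \tag{16}$$
Taking $c=w_0$ shows that $f(w_k)\le f(w_0)$ when $A>0$. When $A=0$, we have $w_k=w_0$. Finally, an accepted loop increases $\sqrt A$ by at least $a/(2\sqrt{A_+})=1/(2\sqrt\lambda)$.

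**A loop with $\lambda\ge\lambda_*$ is rejected with probability at most $1/8$.** We condition on the past. Let $p$ minimize $F$ over $X$, and put $r=\|y-p\|$. Since $L\le N^2\lambda$, the function $F$ is $M$-smooth. The standard projected gradient inequality (Beck and Teboulle, 2009, Lemma 2.3) states that
$$\Delta_F(P(c))+\tfrac M2\|P(c)-p\|^2\le\tfrac M2\|c-p\|^2\qquad(c\in X). \tag{17}$$
By (17) and (5), $\Gamma_Q(P(y);F)\le2N^4\lambda r^2$. After the $J$ calls, Lemma 2 and (4) give
$$\mathbb E\|u-p\|^2\le4N^4Q^{-23J}r^2 .$$

By (17), $\|x-p\|\le\|u-p\|$. Hence
$$\|\zeta\|\le2M\|x-u\|\le8N^2\lambda\|u-p\|,\qquad\|x-y\|\ge r-\|u-p\| .$$
The test therefore passes whenever $9N^2\|u-p\|\le r$. If $r=0$, this holds almost surely. Otherwise, Markov's inequality bounds the probability that it fails by $324N^8Q^{-23J}\le1/8$.

**Counting the loops.** Call a loop *good* if it is accepted with $\lambda<2\lambda_*$, and *bad* if it is rejected with $\lambda\ge\lambda_*$. Let $K_g$ and $K_b$ count these among the first $K$ loops. By the Azuma–Hoeffding inequality,
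$$\Pr(K_b>K/4)\le e^{-K/32}.$$

Let $H_k=\lfloor\log_2(\lambda/\lambda_*)\rfloor$ at the start of loop $k$. A good or bad loop increases $|H_k|$ by one, and every other loop decreases it by one. Therefore
$$0\le|H_K|=|H_0|+2(K_g+K_b)-K .$$
The assumption on $K$ gives $|H_0|\le K/4$. Thus, with probability at least $1-e^{-K/32}$,
$$K_g\ge K/8. \tag{18}$$

On this event, $\sqrt A\ge K_g/(2\sqrt{2\lambda_*})$, so $A\ge K^2/(512\lambda_*)$. Inequality (16) with $c=w^*$ gives the stated rate.

For the complexity, take $K=O\big(\Upsilon+\sqrt{\mathcal LR^2/\epsilon}\,/N\big)$, multiply by the cost of a loop, and use the bound on $n/N$ from Lemma 2. ∎

## F Proof of Theorem 2

The resets do not change $\lambda$, so the proof of (18) applies unchanged. Within each run between two resets, (16) holds with $w_0$ replaced by the starting point $\bar w$ of that run. In particular, an unfinished run does not increase $f$.

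At the end of a completed run we have $A\ge2/\mu$. Taking $c$ to be the minimizer nearest to $\bar w$ gives
$$f(w_k)-f^*\le\tfrac\mu4\|\bar w-c\|^2\le\tfrac12\big(f(\bar w)-f^*\big).$$

Each good loop increases $\sqrt A$ by at least $1/(2\sqrt{2\lambda_*})$. A run is therefore complete after at most $\lceil4\sqrt{\lambda_*/\mu}\rceil$ good loops. By (18), it suffices to take
$$K=O(\Upsilon)+8\Big\lceil4\sqrt{\lambda_*/\mu}\Big\rceil\Big\lceil\log_2\frac{f(w_0)-f^*}\epsilon\Big\rceil .$$
Multiplying by the cost of a loop completes the proof. ∎

## G Proof of Proposition 2

We use Theorem 7 of Woodworth and Srebro (2016). It states that for any $\gamma,R,\epsilon>0$, any $m\ge2$ and any randomized algorithm, there are convex $\gamma$-smooth functions $\varphi_1,\dots,\varphi_m$ on the ball of radius $R$, in sufficiently high dimension, with the following property. Reaching expected error below $\epsilon$ on their average $\bar\varphi$ requires $\Omega(m+\sqrt{m\gamma R^2/\epsilon})$ component queries.

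It suffices to obtain each term of the lower bound on some admissible instance.

**The terms $n+\sqrt{n\delta R^2/\epsilon}$.** Take $m=n$, $\gamma=\delta$ and $f_i=\varphi_i$. Then $B_{f_i}(u,x)\le\frac\delta2\|u-x\|^2$.

**The term $\sqrt{\rho L_{\max}R^2/\epsilon}$ for $\rho<4$.** Take $m=2$, $\gamma=L_{\max}$ and $f_i=\bar\varphi$ for every $i$. Then $B_{f_i}=B_f$, and each query to $f_i$ can be simulated by two queries to $\varphi_1,\varphi_2$.

**The same term for $\rho\ge4$.** Take $m=\lfloor\rho/2\rfloor$ and $\gamma=L_{\max}$. Repeat each $\varphi_l$ exactly $\lfloor n/m\rfloor$ times, and set the remaining components to zero. Then $f=c\bar\varphi$ for some $c\in[\frac12,1]$, so
$$B_{f_i}\le mB_{\bar\varphi}\le2mB_f\le\rho B_f .$$
Expected error below $\epsilon$ on $f$ implies expected error below $2\epsilon$ on $\bar\varphi$. Since $m\ge\rho/4$, the bound follows. ∎

## H Helper lemma

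**Lemma 3.** *Let $\varphi$ be differentiable with $B_\varphi\ge0$ on $X\times X$, and let $o,x,y\in X$. Write $x^s=o+s(x-o)$ and $y^s=o+s(y-o)$. For $\theta>0$, an integer $m\ge0$ and $s_k=(1+\theta)^{-k}$,*
$$\begin{aligned}
|\langle\nabla\varphi(x)-\nabla\varphi(o),y-x\rangle|\le{}&\theta\,\langle\nabla\varphi(x)-\nabla\varphi(o),x-o\rangle+2\sum_{k=0}^m\frac{B_\varphi(y^{s_k},x^{s_k})}{s_k}\\
&+\frac{B_\varphi(y^{s_m},o)+B_\varphi(x^{s_m},o)}{s_m}.
\end{aligned}$$

*Proof.* For $s\in(0,1]$, define
$$\gamma(s)=\langle\nabla\varphi(x^s)-\nabla\varphi(o),y-x\rangle,\quad\nu(s)=\langle\nabla\varphi(x^s)-\nabla\varphi(o),x-o\rangle,\quad\beta(s)=\frac{B_\varphi(y^s,x^s)}s .$$
By convexity, $\nu$ is non-negative and non-decreasing. For $s,t\in(0,1]$, identity (3) gives
$$0\le B_\varphi(y^s,x^t)=s\beta(s)+B_\varphi(x^s,x^t)+s\big(\gamma(s)-\gamma(t)\big).$$
We also have
$$B_\varphi(x^s,x^t)\le B_\varphi(x^s,x^t)+B_\varphi(x^t,x^s)=(s-t)\big(\nu(s)-\nu(t)\big).$$

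If $\{s,t\}=\{s_k,s_{k+1}\}$, in either order, then $|s-t|\le\theta s$. For such a pair,
$$\gamma(t)-\gamma(s)\le\beta(s)+\theta\big(\nu(s_k)-\nu(s_{k+1})\big).$$
Summing over $k<m$, once for each order, gives
$$|\gamma(1)-\gamma(s_m)|\le\theta\,\nu(1)+\sum_{k=0}^m\beta(s_k).$$

Finally, (3) gives $s\gamma(s)=B_\varphi(y^s,o)-B_\varphi(x^s,o)-s\beta(s)$. Hence
$$|\gamma(s_m)|\le\beta(s_m)+\frac{B_\varphi(y^{s_m},o)+B_\varphi(x^{s_m},o)}{s_m}.$$
Adding the last two displayed bounds proves the lemma. ∎
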